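# Minimax Limits of Ensemble-Based Debiasing Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble-based debiasing (EBD) methods remove a dataset bias by first learning a bias-only model, and calibrating that model has been proposed as a way to improve them. In this paper, we ask how well a classifier can be debiased from $n$ examples, and whether any bias-only model reaches that limit. We work under the conditional independence assumption on which EBD rests, with a Lipschitz bias on an arbitrary totally bounded metric space. We determine the minimax out-of-distribution regret up to logarithmic factors. It is attained by a three-stage framework that audits the main model instead of calibrating the bias-only model. We also prove that EBD methods are polynomially suboptimal, and that calibration widens the gap. With three-dimensional bias features, the optimal rate is $n^{-1/2}$, the same as on unbiased data. No EBD method improves on $n^{-3/8}$. With a calibrated bias-only model, the standard ensembling strategies cannot improve on $n^{-1/5}$, although an uncalibrated one achieves $n^{-1/3}$.

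## 1 Introduction

Classifiers often rely on features that predict the label only in the training data, such as word overlap in natural language inference [1]. EBD methods, including Product-of-Experts (PoE) [2], DRiFt [3] and Inverse-Reweight [4], address this in two stages. A *bias-only model* learns to predict the label from the bias features. Its predictions then modify the loss of the *main model*.

Xiong et al. [5] asked what makes a bias-only model good. They showed that, for an ideal main model, debiasing deteriorates once the calibration error of the bias-only model passes a threshold. They therefore added a calibration stage, obtaining the framework MoCaD. Their analysis takes the bias-only model as given. It leaves open how much data debiasing needs, and how far a better bias-only model can take us.

In this paper, we study these questions with both models learned from the same $n$ examples. Let $d$ be the dimension of the class of main models, and let $m(\delta)$ be the packing number of the space of bias features. We show that, up to logarithmic factors, the minimax loss of out-of-distribution accuracy is

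$$
\varepsilon^*=\sqrt{\frac dn}+\sup_{0<\delta\le1}\delta\, r(m(\delta)),\qquad r(m)=\min\Big\{1,\ \frac{m^{1/2}\,(d\min\{m,n\})^{1/4}}{n}\Big\}. \tag{1}
$$

The first term is the cost of learning from unbiased data, and the second is the price of the bias. This price is far below the cost of learning the bias. For example, a bias feature with $m$ values can be removed with about $m^{2/3}$ examples, at which point almost none of its values need have been observed.

The reason is that the assumption behind EBD can be checked on the main model. Within each class, the errors of the desired classifier are independent of the bias features. Detecting a violation of this property takes fewer examples than modeling the bias.

Our contributions are as follows.

- We determine the minimax rate (1) for any fixed number of labels (Theorem 3). It is attained by a framework of bias **Mo**deling, model **Au**diting and **D**ebiasing, called MoAuD.
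- We prove that EBD methods can miss this rate by a polynomial factor, however the bias-only model is trained (Theorem 2).
- We prove that calibrating the bias-only model can cost a further polynomial factor (Theorems 1 and 4).

## 2 Related Work

**Debiasing and invariance.** Enforcing an independence between the classifier and the bias is an established alternative to ensembling [6, 7]. It is closely related to learning under equalized odds [8]. The nearest method to ours is that of Makar et al. [6], who combine reweighting with an independence penalty. They prove generalization bounds for linear models and a binary bias attribute. The learnability of invariant subspaces from several environments is studied in [9]. We know of no earlier minimax rate for debiasing with a rich bias feature, and of no lower bound covering all bias-only models.

**Estimated weights.** A bias-only model plays the role of a propensity score. Calibration improves certain error bounds for propensity weighting [10], while undersmoothing is known to help in estimating averages [11, 12]. Theorems 1 and 4 express the latter phenomenon for debiasing. For a covariate with $m$ values, Zeng et al. [13] show that in-sample frequency weights estimate an average treatment effect with error $O(n^{-1/2}+m/n)$, which is nearly optimal. Our first stage is a multiscale version of those weights. The audit takes us below $m/n$.

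**Distribution testing.** Collision statistics and the exponent $2/3$ come from closeness testing [14, 15]. Do Ba et al. [16] apply such tests at several scales to test earth mover's distance, and their exponent on cubes reappears here. Our lower bounds use the device of hiding light bins among heavy ones, following [17] and especially Canonne et al. [18]. Rate (1) nevertheless differs from the testing rate. Testing independence on $m\ge d$ values with confidence $1-e^{-d}$ requires order $\sqrt{md}/\varepsilon^2$ examples [15], a cost that MoAuD avoids.

## 3 Formalization of the Debiasing Problem

An example consists of an input $X=(U,B)$ and a label $Y\in\{1,\dots,k\}$. The bias features $B$ lie in a totally bounded metric space $(\mathcal B,\rho)$ of diameter at most $1$. Let $m(\delta)$ be the largest number of points of $\mathcal B$ with pairwise distances greater than $\delta$. Write $p_y(b)=\mathbb P(Y=y\mid B=b)$.

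The main model reads the representation $U$, which may depend on the bias in any way. It belongs to a class $\mathcal H$ of Natarajan dimension $d$. That is, $d$ is the largest number of points, each with a pair of distinct labels, on which $\mathcal H$ realizes all $2^d$ choices. For $k=2$ this is the VC dimension.

Fix $0<\gamma\le 1/(3k)$. Let $\mathcal P$ be the set of training distributions satisfying the following conditions.

- **(A1)** There is an unknown signal $S=S(X)$ with $S\perp B\mid Y$ and $\mathbb P(Y\mid X)=\mathbb P(Y\mid S,B)$.
- **(A2)** Some $h^*\in\mathcal H$ satisfies $h^*(U)=\chi(S)$ almost surely, where $\chi(s)\in\arg\max_y \mathbb P(Y=y\mid S=s)/\mathbb P(Y=y)$.
- **(A3)** For all $y,b,b'$, we have $p_y(b)\ge\gamma$ and $|p_y(b)-p_y(b')|\le\rho(b,b')$.

Condition (A1) gives the decomposition $\mathbb P(Y\mid X)\propto\mathbb P(Y\mid B)\,\mathbb P(Y\mid S)/\mathbb P(Y)$ used in [2, 3, 5]. Condition (A2) says that the main model can express the intended rule. By changing $\rho$, condition (A3) covers any Lipschitz constant, any Hölder exponent at most $1$, and categorical features with no smoothness. The distribution of $B$ is unrestricted.

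The unbiased test distribution is given by $d\mathbb Q/d\mathbb P=1/(k\,p_Y(B))$. Under $\mathbb Q$, the label is uniform and independent of $B$. The out-of-distribution accuracy and regret are

$$
\mathrm{Acc}(h)=\frac1k\,\mathbb E\Big[\frac{\mathbf 1\{h=Y\}}{p_Y(B)}\Big],\qquad \mathrm{Reg}(h)=\mathrm{Acc}(h^*)-\mathrm{Acc}(h).
$$

By the decomposition, $h^*$ is a Bayes classifier for $\mathbb Q$ among all functions of $X$.

Regret also controls the disagreement measure of [5]. For balanced binary labels with $\max_y\mathbb P(Y=y\mid S)\ge\alpha>1/2$, we have $\mathbb P(h\ne h^*)\le 2\,\mathrm{Reg}(h)/(2\alpha-1)$.

**Definition 1.** For $k=2$, an *EBD method* computes real weights $w_1,\dots,w_n$ from $(B_i,Y_i)_{i\le n}$ by an arbitrary randomized procedure. It returns a maximizer over $\mathcal H$ of $\sum_i w_i\mathbf 1\{h(U_i)=Y_i\}$. In case of ties, its regret is that of the worst maximizer.

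Any per-example loss built from a bias-only model has this form, with $w_i$ equal to the loss of a wrong prediction minus the loss of a right one. This includes Inverse-Reweight, and it includes PoE and DRiFt when the main model outputs a logit of fixed magnitude.

Throughout, positive constants $c,C$ depend only on $k$ and $\gamma$. We assume that $n\ge d\ge3k^2$, that $n$ exceeds such a constant, and that the suprema below are measurable. Binary labels are written $\pm1$. All proofs are in the appendix.

## 4 Analysis of the Bias-only Model

In this section $k=2$. We first consider calibrated bias-only models, and then arbitrary ones.

### 4.1 Calibrated Bias-only Models

Let $g:\mathcal B\to[\gamma,1-\gamma]$ estimate $p_{+1}$. Its calibration error is

$$\mathrm{ECE}(g)=\mathbb E\big|\mathbb P(Y=+1\mid g(B))-g(B)\big|.$$

Call an ensembling strategy *regular* if it sets $w_i=w(Y_i,g(B_i))$ on a fixed set of at least $n/3$ examples and $w_i=0$ elsewhere, where

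$$|w(y,z)-1|\le\Lambda\,|z-\tfrac12|,\qquad \Lambda=2/\gamma .$$

The standard strategies are regular after rescaling. Write $g_y$ for the probability assigned to label $y$, and $\eta=\log(g_y/(1-g_y))$. Inverse-Reweight has $w=1/(2g_y)$. PoE with logits $\pm t$ has $w=t^{-1}\int_{-t}^t(1+e^{\eta-s})^{-1}ds$, which lies between $e^{-|\eta|}$ and $e^{|\eta|}$.

**Theorem 1.** *There is a constant $C$ with the following property. Suppose $C/\sqrt n\le\delta\le1/C$ and $m(\delta)\ge Cn\delta^2$. Consider any procedure that learns $g$ from $(B_i,Y_i)_{i\le n}$, including any calibration stage, and any regular strategy. Then for some $\mathbb P\in\mathcal P$, with probability at least $1/2$,*

$$\mathrm{ECE}(g)\ge\delta/C\qquad\text{or}\qquad\mathrm{Reg}(\hat h)\ge\delta/24 .$$

When the bias is too fine to be learned, a calibrated model must stay close to $1/2$. It then barely changes the loss, and the main model keeps the bias.

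This is consistent with [5], where the main model is unrestricted and inherits every error of $g$. A main model of bounded dimension averages out noise in the weights, but it cannot undo their systematic shrinkage.

### 4.2 Arbitrary Bias-only Models

**Theorem 2.** *For every EBD method and every $\delta\in(0,1]$ with $m(\delta)\ge n$,*

$$\sup_{\mathbb P\in\mathcal P}\mathbb E\,\mathrm{Reg}(\hat h)\ \ge\ c\min\big\{\delta,\ \sqrt\delta\; r(m(\delta))\big\}.$$

Compared with (1), the factor $\delta$ in front of $r$ has become $\sqrt\delta$. An EBD method compares two classifiers through the examples on which they disagree. It ignores their predictions where they agree, although those predictions help to reveal which classifier depends on the bias. No bias-only model restores this information.

## 5 The MoAuD Framework

Split the data into parts $\mathcal D_1,\mathcal D_2,\mathcal D_3$, each of size $n'=\lfloor n/3\rfloor$. Let $A=A(k,\gamma)$ be a sufficiently large constant, and put

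$$J=\lceil\log_2n\rceil,\qquad m_j=m(2^{-j}),\qquad\tau=A\log n,\qquad Z_i(h)=\mathbf 1\{h(U_i)=Y_i\}.$$

Fix nested partitions $\Pi_0=\{\mathcal B\},\Pi_1,\dots,\Pi_J$, where $\Pi_j$ has at most $m_j$ cells, each of diameter at most $2^{2-j}$. They are constructed in Appendix A.

### 5.1 Bias Modeling

Call a cell *heavy* if it contains at least $\tau$ examples of $\mathcal D_1$, and *light* otherwise. Let $I(b)$ be the deepest heavy cell containing $b$.

Let $N_I$ count the examples of $\mathcal D_2$ in cell $I$, and let $N_{I,y}$ count those with label $y$. The bias-only model is

$$\hat g_y(b)=N_{I(b),y}/N_{I(b)} .$$

It is evaluated only on $\mathcal D_2$. Its values may rest on only $O(\log n)$ examples, and we do not calibrate it.

### 5.2 Model Auditing

The bias-only model does not resolve light cells. On these cells, we check that a candidate $h$ has the same accuracy $\theta_y$ on class $y$ everywhere.

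Draw $N\sim\mathrm{Poisson}(n'/2)$ and keep the first $N$ examples of $\mathcal D_3$. For each light cell $I\in\Pi_j$ and each label $y$, pair the first two kept examples with $B\in I$ and $Y=y$, if there are two. For $\theta\in[0,1]^k$, define

$$T_j(h,\theta)=\sum_{\text{pairs }(i,i')\text{ at level }j}\big(Z_i(h)-\theta_{Y_i}\big)\big(Z_{i'}(h)-\theta_{Y_i}\big).$$

We say that $(h,\theta)$ *passes the audit* if

$$T_j(h,\theta)\le t_j:=A\sqrt{d\min\{m_j,n\}\log n}\qquad\text{for }j=1,\dots,J .$$

### 5.3 Debiasing

Among the pairs $(h,\theta)$ that pass, maximize

$$\widehat\Psi(h,\theta)=\frac1k\sum_y\theta_y+\frac1{kn'}\sum_{i\in\mathcal D_2}\frac{Z_i(h)-\theta_{Y_i}}{\hat g_{Y_i}(B_i)},$$

and return the classifier. If $N>n'$ or no pair passes, return any member of $\mathcal H$.

The centering by $\theta$ connects the two earlier stages. It makes the error from each light cell a product of the unmodeled bias and the dependence that escaped the audit.

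## 6 Minimax Rates

Our main result is that MoAuD is optimal up to logarithmic factors.

**Theorem 3.** *With $\varepsilon^*$ as in (1),*

$$c\,\varepsilon^*\ \le\ \inf_{\hat h}\sup_{\mathbb P\in\mathcal P}\mathbb E\,\mathrm{Reg}(\hat h)\ \le\ C\varepsilon^*\log^3n .$$

*The infimum is over all randomized learners, which may output any classifier of $X$. The upper bound is attained by MoAuD.*

The upper bound uses (A1) and (A2) only through the property $\mathbf 1\{h^*(U)=Y\}\perp B\mid Y$. Under (A3) alone, MoAuD therefore competes at the same rate with every member of $\mathcal H$ that has this property.

Removing the audit leaves Inverse-Reweight with an uncalibrated bias-only model.

**Theorem 4.** *Let $\hat h$ be any maximizer of $\widehat\Psi(h,0)$ over $\mathcal H$. Then*

$$\sup_{\mathbb P\in\mathcal P}\mathbb E\,\mathrm{Reg}(\hat h)\le C\log^2n\,\Big(\sqrt{d/n}+\sup_{0<\delta\le1}\delta\min\{1,m(\delta)/n\}\Big).$$

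**Categorical bias features.** Let $\mathcal B$ have $m$ values at mutual distance $1$. By Theorem 3, the number of examples necessary and sufficient for small regret $\varepsilon$ is, up to logarithms,

$$\frac d{\varepsilon^2}+\min\Big\{\frac{m^{3/4}d^{1/4}}{\varepsilon},\ \frac{m^{2/3}d^{1/3}}{\varepsilon^{4/3}}\Big\}.$$

Again up to logarithms, the bias costs nothing when $m\le d^{1/3}n^{2/3}$, and it remains removable until $m\approx n^{3/2}/\sqrt d$. By Theorem 1, a regular strategy already suffers constant calibration error or constant regret at $m=n$.

**Continuous bias features.** Let $\mathcal B=[0,1]^D$ with the sup metric and $D$ fixed. Then $m(\delta)\asymp\delta^{-D}$, and

$$\varepsilon^*\asymp\sqrt{d/n}+(d/n^3)^{1/(2D)} .$$

Table 1 compares the methods. Its first row is Theorem 1 with $\delta\asymp n^{-1/(D+2)}$, and its third row is Theorem 2 with $\delta=n^{-3/(2D+2)}$.

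In the first row, "calibrated" means that $\mathbb E\,\mathrm{ECE}(g)=o(n^{-1/(D+2)})$ uniformly over $\mathcal P$. Held-out histogram binning with $K$ bins has expected calibration error $O(\sqrt{K/n})$. It thus meets this condition for every initial model whenever $K=o(n^{D/(D+2)})$.

*Table 1: Worst-case regret for binary labels, fixed $d$, and $D\ge3$.*

| Method | Regret | $D=3$ |
|---|---|---|
| Regular EBD, any calibrated bias-only model | $\Omega(n^{-1/(D+2)})$ | $n^{-1/5}$ |
| Inverse-Reweight with the uncalibrated $\hat g$ | $\tilde O(n^{-1/D})$ | $n^{-1/3}$ |
| Any EBD method | $\Omega(n^{-3/(2D+2)})$ | $n^{-3/8}$ |
| MoAuD (minimax rate) | $\tilde\Theta(n^{-3/(2D)})$ | $n^{-1/2}$ |

## 7 Conclusions and Future Work

This paper determines the statistical cost of removing a Lipschitz dataset bias under the assumption that underlies EBD. Removing the bias is easier than modeling it. Calibrating the bias-only model can worsen the rate, and no choice of bias-only model makes EBD optimal in general. Auditing the main model attains the optimal rate up to logarithmic factors.

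These results are worst-case and information-theoretic. The hard instances have signals of low certainty, which is also the regime emphasized in [5]. We give no efficient algorithm for the constrained maximization, and we assume that the bias features are observed. Natural next steps are to handle approximate conditional independence and to close the gap between the two middle rows of Table 1.

## A Useful Constructions and a Lemma

**Partitions.** For each $0\le j\le J$, choose a maximal set $\mathcal N_j\subset\mathcal B$ with pairwise distances greater than $2^{-j}$. It has at most $m_j$ points, and every point of $\mathcal B$ is within $2^{-j}$ of it.

Send each $b$ to a nearest point of $\mathcal N_J$, and each point of $\mathcal N_j$ to a nearest point of $\mathcal N_{j-1}$, breaking ties in a fixed order. A cell of $\Pi_j$ consists of the points with a common ancestor in $\mathcal N_j$. Each point is within $\sum_{i\ge j}2^{-i}=2^{1-j}$ of that ancestor, which gives the diameter bound.

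**Prescribing the bias.** Take points at pairwise distances greater than $\delta$, and put $a=\delta/3$. Any assignment of values in $[\frac{1-a}2,\frac{1+a}2]$ to these points is $1$-Lipschitz. By Lipschitz extension and clipping, it extends to a function $p_{+1}$ on $\mathcal B$ that satisfies (A3) and has $p_{\pm1}\ge1/3$.

**Reduction to two labels.** Among $d$ shattered points, at least $d_0=\lceil2d/k^2\rceil\ge6$ have the same pair of labels. Call these labels $\pm1$. Then $\mathcal H$ realizes every $\pm1$ labeling of these $d_0$ points.

Take a binary instance supported on them, with $p_{\pm1}\ge1/3$. Replace each label $-1$ by an independent uniform label other than $+1$. The resulting $k$-class instance satisfies (A1)–(A3). The regret of any classifier is $2/k$ times the binary regret obtained by merging its outputs other than $+1$. It therefore suffices to prove the lower bound of Theorem 3 for binary labels on $d_0$ shattered points.

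**Lemma 1.** *Let $W_1,\dots,W_M$ be independent random lists of examples. Suppose their total length $N$ is at most $n$, or is Poisson with mean at most $n$. Let $v_i(h)\in[-1,1]$ be determined by $W_i$ and the predictions of $h$ on $W_i$, with $v_i=0$ if $W_i$ is empty. Put $q=2\log n$ and*

$$\Xi=\sup_{h\in\mathcal H}\Big|\sum_i\big(v_i(h)-\mathbb Ev_i(h)\big)\Big| .$$

*Then $\|\Xi\|_q\le C\sqrt{d\min\{M,n\}\log n}$. Moreover, $\Xi$ exceeds $e$ times this bound with probability at most $n^{-2}$.*

*Proof.* Symmetrization with independent signs $\epsilon_i$ gives $\|\Xi\|_q\le2\|\sup_h|\sum_i\epsilon_iv_i(h)|\|_q$.

Condition on the lists. By Natarajan's lemma [19, Lemma 29.4], $\mathcal H$ induces at most $(k^2(N+1))^d$ labelings of their examples. Each vector $(v_i(h))_i$ has squared norm at most $\min\{M,N\}$. Hoeffding's inequality and a union bound show that the conditional $L^q$ norm is at most

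$$C\sqrt{\min\{M,N\}\,\big(d\log(k^2(N+1))+q\big)}\le C(1+N/n)\sqrt{d\min\{M,n\}\log n}.$$

Finally, $\|N\|_q\le C(n+q)\le Cn$. The tail bound is Markov's inequality for $\Xi^q$. ∎

## B Proof of Theorem 1

Choose a large constant $K$, and then choose $C$ large compared with $K$. Put $a=\delta/3$ and $m=\lceil Kn\delta^2\rceil\le m(\delta)$.

Let $B$ be uniform on $m$ points at pairwise distances greater than $\delta$. Draw independent uniform signs $\xi_b$. Let the signal be a sign $V$ with $V\perp B\mid Y$, and set

$$\mathbb P(Y=y\mid B=b)=\frac{1+a\xi_by}2,\qquad\mathbb P(V=v\mid Y=y)=\frac{1+avy/2}2 .$$

Identify four shattered points with $\{\pm1\}^2$, and let $U=(V,\xi_B)$. This distribution lies in $\mathcal P$, with $h^*(U)=V$.

**A calibrated model is nearly constant.** Put $s_b=\mathrm{sign}(g(b)-\frac12)$ and $\kappa=m^{-1}\sum_b\xi_bs_b$. Since $s_B$ is a function of $g(B)$,

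$$\frac1m\sum_b|g(b)-\tfrac12|\le\mathrm{ECE}(g)+\frac a2\kappa . \tag{2}$$

Given $(B_i,Y_i)_{i\le n}$, the signs $\xi_b$ are independent, with posterior means $\bar\xi_b$. Hence $\mathbb E|\kappa|\le\mathbb E|\bar\xi_b|+m^{-1/2}$.

The quantity $\mathbb E|\bar\xi_b|$ is the total variation distance between the laws of these data under $\xi_b=+1$ and $\xi_b=-1$. Their KL divergence is $\frac nm\,a\log\frac{1+a}{1-a}\le n\delta^2/m$. Pinsker's inequality gives $\mathbb E|\kappa|\le2/\sqrt K$.

**The main model keeps the bias.** Let $\xi$ be a majority sign among the $\xi_b$, and let $u^\circ=(-\xi,\xi)$. Then $\mathbb Q(U=u^\circ)\ge1/4$. Predicting $\xi$ at $u^\circ$ therefore costs regret at least $\frac14\cdot\frac a2=\delta/24$. By shattering, every maximizer makes this prediction if

$$W:=\sum_{i:\,U_i=u^\circ}\xi Y_iw_i>0 .$$

Here sums run over the $n_1\ge n/3$ examples used by the strategy.

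Let $W_0$ be the same sum with unit weights. Given the signs, its variance is at most $n_1$, and its mean is at least

$$\frac{n_1}2\cdot\frac{(1+a)(1-a/2)-(1-a)(1+a/2)}4=\frac{n_1a}8 .$$

Let $n_b$ count the examples used at $b$, and put $O=\sum_b(n_b-2n_1/m)_+$. The inequality $(x-t)_+\le x^2/(4t)$, with $x=n_b-n_1/m$ and $t=n_1/m$, gives $\mathbb EO\le m/4\le(K/C)n\delta$. Regularity and (2) give

$$|W-W_0|\le2\Lambda n_1\big(\mathrm{ECE}(g)+a|\kappa|/2\big)+\Lambda O .$$

By the inequalities of Chebyshev and Markov, with probability at least $1/2$ we have simultaneously

$$W_0\ge n_1a/16,\qquad|\kappa|\le1/(100\Lambda),\qquad\Lambda O\le n_1a/100 .$$

If also $\mathrm{ECE}(g)<\delta/C\le a/(100\Lambda)$, then $|W-W_0|\le n_1a/25$, and so $W>0$. The claimed probability bound thus holds on average over the signs, and hence for some fixed choice of them. ∎

## C Proof of Theorem 2 and of the Lower Bound in Theorem 3

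We work with binary labels and $d_0$ shattered points.

The term $\sqrt{d/n}$ is classical. Take $B$ constant and $S=U$ uniform on $\lfloor d_0/2\rfloor$ pairs of points. On the two points of pair $t$, let $\mathbb P(Y=+1\mid U)=\frac12\pm c\sigma_t\sqrt{d/n}$, where $\sigma_t$ is an unknown sign. The labels are balanced, so $\mathbb Q=\mathbb P$. Flipping one sign changes the law of the sample by KL divergence $O(c^2)$. Assouad's lemma [20, Section 2.7] then gives regret of order $\sqrt{d/n}$.

If $m(\delta)<d$, then $\delta\,r(m(\delta))\le d/n\le\sqrt{d/n}$. It remains to treat $\delta$ with $m=m(\delta)\ge d$. Put $a=\delta/3$.

### C.1 The Instances

Let $d_1=\lfloor(d_0-2)/4\rfloor\asymp d$. Name some of the shattered points $u_{+1}$, $u_{-1}$ and $u(t,x)$, where $t\le d_1$ and $x\in\{\pm1\}^2$.

From a $\delta$-packing of size $m$, take one point $b_0$ and $d_1$ disjoint blocks of $M=\lfloor(m-1)/d_1\rfloor\asymp m/d$ further points. Block $t$ has a parameter $\sigma_t\in\{1,2\}$, which specifies the coordinate of $x$ that carries the signal.

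Each bias value $b$ has a type $\xi_b\in\{-1,0,1\}$. We call $b$ a *decoy* if $\xi_b=0$ and *active* otherwise. Set

$$\mathbb P(Y=y\mid B=b)=(1+a\xi_by)/2 .$$

The signal is $S=(R,V)$. Here $R$ is uniform on $\{0,1\}$ and independent of $(B,Y)$, and

$$\mathbb P(V=v\mid R,B,Y=y)=(1+aRvy)/2 .$$

For $b$ in block $t$, the representation $U$ is defined as follows.

| | $R=1$ | $R=0$ |
|---|---|---|
| active | $u(t,x)$ with $x_{\sigma_t}=V$ and $x_{3-\sigma_t}=\xi_b$ | $u_V$ |
| decoy | $u_V$ | $u(t,x)$ with $x_{\sigma_t}=V$ and $x_{3-\sigma_t}$ an independent uniform sign |

The point $b_0$ behaves as a decoy of block $1$.

In each instance $S$ is a function of $(U,B)$, and $U$ is generated from $(S,B)$ and independent noise. Thus (A1) holds. Condition (A2) holds with $\chi(S)=V$, $h^*(u_v)=v$ and $h^*(u(t,x))=x_{\sigma_t}$. Condition (A3) follows from Appendix A.

Put $\pi=\min\{1/2,n/m\}$, and let $\lambda\le\min\{1,n/m\}$ be chosen below. Draw the $\sigma_t$ independently and uniformly. Independently, each point of each block is a decoy with probability $\pi$, and otherwise has a uniform type $\pm1$.

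Give weight $\nu_b=1$ to these decoys, $\nu_b=\lambda$ to active points, and $\nu_{b_0}=2n$. Finally, set $\mathbb P(B=b)=\nu_b/|\nu|$, where $|\nu|=\sum_b\nu_b$. Note that $|\nu|\ge2n$ and $\mathbb E|\nu|\le4n$.

### C.2 From Indistinguishability to Regret

Consider a sample of size $\mathrm{Poisson}(|\nu|)$. Given $\sigma$, the lists of examples at different bias values are independent, even after averaging over the types.

The *censored sample* replaces $U$ by a symbol $*$, unless $U=u(t,x)$ with $x_1\ne x_2$. Write $u_t^\circ=u(t,(+1,-1))$.

**Lemma 2.** *Suppose that, for each $t$, the laws of the Poisson sample under $\sigma_t=1$ and $\sigma_t=2$ are within total variation distance $1/2$. Then every learner using $n$ examples has average regret at least $c\,\delta\lambda m/n$. The same holds with the censored sample in place of the sample, for learners whose predictions at the points $u_t^\circ$ depend only on censored data.*

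*Proof.* Put $\zeta(1)=-1$ and $\zeta(2)=+1$. Suppose $b$ is in block $t$ and $\xi_b=\zeta(\sigma_t)$. Then $\mathbb Q(U=u_t^\circ\mid B=b)=1/4$, and predicting $\xi_b$ at $(u_t^\circ,b)$ has conditional regret $a$. Therefore

$$|\nu|\,\mathrm{Reg}(h)\ge G(h):=\frac{a\lambda}4\sum_t\sum_{b\in\text{block }t}\mathbf 1\{h(u_t^\circ,b)=\xi_b=\zeta(\sigma_t)\},$$

and $0\le G\le a\lambda m/4$.

Run the learner on the first $n$ examples of the Poisson sample, with a fixed output if there are fewer. Call the result $h'$.

Fix $b$ in block $t$, and let $E_b$ be the event that $b$ is not sampled. The pair $(\xi_b,\mathbf 1_{E_b})$ is independent of $\sigma$ and the other lists. For each $\xi=\pm1$,

$$\Pr(\xi_b=\xi,\ E_b)=(1-\pi)e^{-\lambda}/2\ge1/(4e).$$

On $E_b$, the prediction $h'(u_t^\circ,b)$ is a randomized function of the other lists, or of their censored versions in the second case. By the total variation bound, this function equals $\zeta(\sigma_t)$ with probability at least $1/4$. Summing over $b$ gives $\mathbb EG(h')\ge c_1a\lambda m$ for an absolute constant $c_1>0$.

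The Poisson sample has fewer than $n$ examples with probability at most $e^{-n/4}$. Also $\Pr(|\nu|>C_1n)\le4/C_1$. View both samples as prefixes of one i.i.d. sequence. The original output $\hat h$ then satisfies

$$\mathbb E\,\mathrm{Reg}(\hat h)\ge\frac{a\lambda m}{C_1n}\Big(c_1-\frac{e^{-n/4}}4-\frac1{C_1}\Big).$$

Taking $C_1$ large proves the lemma. ∎

### C.3 The Bound for All Learners

Fix a block $t$. Let $\mu$ be the law of $(U,Y)$ at a decoy. It does not depend on $\sigma_t$:

$$\mu(u(t,x),y)=\tfrac1{16},\qquad\mu(u_v,y)=\tfrac18(1+avy).$$

When $\sigma_t=s$, the law at an active point of type $\xi$ has the following density with respect to $\mu$:

$$f_{s,\xi}(u(t,x),y)=2(1+ax_1y)(1+ax_2y)\mathbf 1\{x_{3-s}=\xi\},\qquad f_{s,\xi}(u_v,y)=\frac{1+a\xi y}{1+avy}.$$

These densities are at most $4$, because $a\le1/3$.

The list at one bias value equals $z=(z_1,\dots,z_\ell)$ with probability

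$$P_s(z)=\frac{\mu^{\otimes\ell}(z)}{\ell!}\Big[\frac\pi e+(1-\pi)e^{-\lambda}\lambda^\ell F_s(z)\Big],\qquad F_s(z)=\frac12\sum_{\xi=\pm1}\prod_{i=1}^\ell f_{s,\xi}(z_i).$$

The formulas for $f_{s,\xi}$ show that $F_1=F_2$ when $\ell\le1$. Let $\omega_\ell$ be the maximum of $|F_1-F_2|$ over lists of length $\ell$. The squared Hellinger distance satisfies

$$H^2:=\sum_z\big(\sqrt{P_1}-\sqrt{P_2}\big)^2\le\sum_z\frac{(P_1-P_2)^2}{P_1+P_2}\le\frac e{2\pi}\sum_{\ell\ge2}\frac{\lambda^{2\ell}\omega_\ell^2}{\ell!}. \tag{3}$$

Only the $M$ independent lists of block $t$ have laws depending on $\sigma_t$. The total variation distance in Lemma 2 is therefore at most $\sqrt{MH^2}$.

Since $\omega_\ell\le4^\ell$ and $\lambda\le1$, we have $H^2\le C\lambda^4/\pi$. Lemma 2 thus applies with

$$\lambda=c\min\{n/m,\ (\pi d/m)^{1/4}\}.$$

As $\pi\asymp\min\{m,n\}/m$, it gives regret at least $c\,\delta\,r(m)$. Taking the supremum over $\delta$ proves the lower bound in Theorem 3. ∎

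### C.4 The Bound for EBD Methods

By shattering, one maximizer in Definition 1 predicts $+1$ at a support point $u$ exactly when $\sum_{i:U_i=u}w_iY_i\ge0$. Its prediction at $u_t^\circ$ depends only on the censored sample and the method's randomness. We may therefore apply Lemma 2 and (3) to the censored laws.

Censoring replaces densities by conditional averages. They remain at most $4$, and $F_1=F_2$ still holds for $\ell\le1$.

At an uncensored point we have $x_1=-x_2$, so $f_{s,\xi}=2(1-a^2)\mathbf 1\{x_{3-s}=\xi\}$ and $f_{1,\xi}=f_{2,-\xi}$. At the censored symbol, $\mu(*,y)=3/8$ and

$$f_{s,\xi}(*,y)=\frac83\Big(\frac{1+a\xi y}2-\frac{1-a^2}8\Big).$$

Thus $|f_{1,\xi}-f_{2,-\xi}|\le8a/3\le\delta$ everywhere. It follows that $\omega_\ell\le\ell\,4^{\ell-1}\delta$, and (3) gives $H^2\le C\delta^2\lambda^4/\pi$.

For $m\ge n$, we may take

$$\lambda=c\min\{n/m,\ (\pi d/(m\delta^2))^{1/4}\}.$$

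Lemma 2 now gives regret at least $c\min\{\delta,\sqrt\delta\,r(m)\}$. This proves Theorem 2. ∎

## D Proof of the Upper Bound in Theorem 3 and of Theorem 4

Write $I_j(b)$ for the cell of $\Pi_j$ containing $b$, and $j(b)$ for the level of $I(b)$. The root is heavy, and $I_j(b)$ is light exactly when $j>j(b)$.

Put $\mathbb P(I)=\mathbb P(B\in I)$ and $p_y(I)=\mathbb P(Y=y\mid B\in I)\ge\gamma$, ignoring null cells. Write $Z=\mathbf 1\{h(U)=Y\}$.

**Step 1: Cell masses.** With probability at least $1-1/n$,

$$n'\mathbb P(I)\ge\tau/8\ \text{ for all heavy }I,\qquad n'\mathbb P(I)\le2\tau\ \text{ for all light }I. \tag{4}$$

To see this, put $\beta=n'\mathbb P(I)$. If $\beta<\tau/8$, the cell is heavy with probability at most $(e\beta/\tau)^\tau\le\beta e^{2-\tau}$. These bounds sum to at most $ne^{2-\tau}$ on each level. If $\beta>2\tau$, the cell is light with probability at most $e^{-\tau/4}$, and each level has at most $n$ such cells. A union bound gives (4).

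From now on, we condition on a $\mathcal D_1$ for which (4) holds.

**Step 2: Concentration of the objective.** Define

$$\Psi(h,\theta)=\frac1k\sum_y\theta_y+\frac1k\,\mathbb E\Big[\frac{Z-\theta_Y}{p_Y(I(B))}\Big].$$

We claim that, with probability $1-O(1/n)$,

$$\sup_{h,\theta}|\widehat\Psi-\Psi|\le CJ\sqrt{(d\log n)/n}. \tag{5}$$

Fix a level $j$ and a label $y$. Put $\phi_h=Z\,\mathbf 1\{j(B)=j\}$, and let $\bar\phi_h(I)=\mathbb E[\phi_h\mid B\in I,Y=y]$ for $I\in\Pi_j$. Both vanish on the light cells of $\Pi_j$. For $i\in\mathcal D_2$, write $I^{(i)}=I_j(B_i)$.

The contributions of $(j,y)$ to the terms involving $Z$ in $k\widehat\Psi$ and $k\Psi$ are, respectively,

$$\frac1{n'}\sum_{i:\,Y_i=y}\frac{N_{I^{(i)}}}{N_{I^{(i)},y}}\,\phi_h(X_i,y)\qquad\text{and}\qquad\sum_{I\in\Pi_j}\mathbb P(I)\,\bar\phi_h(I). \tag{6}$$

There are at most $n$ heavy cells in $\Pi_j$. By (4) and Chernoff bounds, with probability at least $1-n^{-2}$ they all satisfy $N_{I,y}\ge\gamma N_I/4>0$. This event depends only on $(I^{(i)},Y_i)_i$.

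Condition on these variables, on that event. The examples remain independent, and the weights in heavy cells are fixed and at most $4/\gamma$. The conditional mean of the first expression in (6) is exactly

$$\frac1{n'}\sum_IN_I\,\bar\phi_h(I)=\frac1{n'}\sum_{i\in\mathcal D_2}\bar\phi_h(I^{(i)}). \tag{7}$$

By Lemma 1, the deviation from this mean is at most $C\sqrt{(d\log n)/n}$ for all $h$, except with probability $n^{-2}$.

To compare (7) with the second expression in (6), remove the conditioning and draw auxiliary inputs $\tilde X_i$ independently from $\mathbb P(\cdot\mid B\in I^{(i)},Y=y)$. The $\tilde X_i$ are i.i.d. The difference in question is the conditional expectation, given $(I^{(i)})_i$, of

$$\frac1{n'}\sum_i\big(\phi_h(\tilde X_i,y)-\mathbb E\,\phi_h(\tilde X_i,y)\big).$$

Jensen's inequality and the $L^q$ bound of Lemma 1 give the same uniform estimate, again except with probability $n^{-2}$.

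The argument with $Z$ replaced by $1$ controls the coefficient of $\theta_y$. Summing over $j$ and $y$ proves (5).

**Step 3: The unmodeled bias.** Define

$$\Delta_{I,y}=\mathbb E[Z\mid B\in I,Y=y]-\theta_y,\qquad\mathrm{Dep}_j(h,\theta)=\sum_{\text{light }I\in\Pi_j}\sum_y\mathbb P(B\in I,Y=y)\,|\Delta_{I,y}|\le1 .$$

Since $\mathbb E[\mathbf 1\{Y=y\}/p_y(B)]=1$, for every $\theta$ we have

$$\mathrm{Acc}(h)-\Psi(h,\theta)=\frac1k\,\mathbb E\Big[(Z-\theta_Y)\Big(\frac1{p_Y(B)}-\frac1{p_Y(I(B))}\Big)\Big].$$

The last factor telescopes as

$$\Big(\frac1{p_Y(B)}-\frac1{p_Y(I_J(B))}\Big)+\sum_{j=1}^J\mathbf 1\{I_j(B)\text{ light}\}\Big(\frac1{p_Y(I_j(B))}-\frac1{p_Y(I_{j-1}(B))}\Big).$$

By (A3), the first term is at most $C/n$ in absolute value. The $j$-th summand is a function of $(I_j(B),Y)$, and its absolute value is at most $2^{3-j}/\gamma^2$. Conditioning on $(I_j(B),Y)$ in that summand gives

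$$|\mathrm{Acc}(h)-\Psi(h,\theta)|\le\frac Cn+C\sum_{j=1}^J2^{-j}\,\mathrm{Dep}_j(h,\theta). \tag{8}$$

By (4), every pair $(h,\theta)$ has $\mathrm{Dep}_j\le\min\{1,2\tau m_j/n'\}$. A maximizer of $\widehat\Psi(\cdot,0)$ has regret at most $2\sup_h|\mathrm{Acc}(h)-\widehat\Psi(h,0)|$. The failure events add $O(1/n)$ to the expected regret. Together with (5) and (8), this proves Theorem 4.

**Step 4: The audit.** Extend $\mathcal D_3$ to an infinite i.i.d. sequence. This changes the procedure only when $N>n'$, which has probability at most $e^{-cn}$.

Fix a level $j$. The lists of kept examples indexed by $(I,y)$ are independent. Their lengths are Poisson with means

$$\lambda_{I,y}=\frac{n'}2\,\mathbb P(B\in I,Y=y).$$

For light cells, (4) gives $\lambda_{I,y}\le\tau$. For $\lambda\le\tau$,

$$\Pr(\mathrm{Poisson}(\lambda)\ge2)\ge\frac{\min\{\lambda,1\}^2}{2e}\ge\frac{\lambda^2}{2e\tau^2}.$$

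Given that a list has at least two entries, its first two are independent draws from $\mathbb P(\cdot\mid B\in I,Y=y)$. Hence, with sums over light cells and labels,

$$\bar T_j(h,\theta):=\mathbb E\,T_j(h,\theta)=\sum_{I,y}\Pr(\mathrm{Poisson}(\lambda_{I,y})\ge2)\,\Delta_{I,y}^2\ge\frac1{2e\tau^2}\sum_{I,y}\lambda_{I,y}^2\Delta_{I,y}^2 . \tag{9}$$

Expand each summand of $T_j$ as $Z_iZ_{i'}-\theta_y(Z_i+Z_{i'})+\theta_y^2$. For each $y$, apply Lemma 1 with $M\le m_j$ to the three functions $Z_iZ_{i'}$, $(Z_i+Z_{i'})/2$ and $1$, each set to zero on lists with fewer than two entries. For $A$ large, with probability $1-O(1/n)$,

$$\sup_{h,\theta}|T_j-\bar T_j|\le t_j\qquad\text{for all }j. \tag{10}$$

Put $\theta_y^*=\mathbb P(\chi(S)=y\mid Y=y)$. By (A1) and (A2), all $\Delta_{I,y}$ vanish at $(h^*,\theta^*)$. On the event (10), this pair passes the audit.

On the same event, every passing pair has $\bar T_j\le2t_j$. By Cauchy–Schwarz and (9),

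$$\mathrm{Dep}_j=\frac2{n'}\sum_{I,y}\lambda_{I,y}|\Delta_{I,y}|\le\frac2{n'}\sqrt{km_j}\,\sqrt{4e\tau^2t_j}.$$

Substituting $\tau$ and $t_j$, and using $\mathrm{Dep}_j\le1$, we obtain

$$\mathrm{Dep}_j(h,\theta)\le C(\log n)^{5/4}\,r(m_j). \tag{11}$$

**Step 5: Conclusion.** By (5), (8) and (11), with probability $1-O(1/n)$ every passing pair satisfies

$$|\mathrm{Acc}(h)-\widehat\Psi(h,\theta)|\le CJ\sqrt{\frac{d\log n}n}+C(\log n)^{5/4}\sum_{j=1}^J2^{-j}r(m_j)\le C\varepsilon^*\log^3n .$$

Since $(h^*,\theta^*)$ passes, the selected classifier has regret at most twice this bound. The failure events add $O(1/n)$ to the expected regret. This completes the proof of Theorem 3. ∎
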